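# Tight Size-Free Rates for Conditional Bilevel Optimization via One-Point Without-Replacement Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Huang showed that without-replacement sampling speeds up nonconvex–strongly-convex bilevel optimization when the examples are ordered so that gradient errors have bounded partial sums. Their rates are $O(\epsilon^{-3})$ for standard problems and $\tilde O(\epsilon^{-4})$ for conditional problems. We determine how far these rates can be improved under the same assumptions, for guarantees that are independent of dimension and dataset size. Their algorithms are *one-point* methods: each visit to an outer example uses one value of the outer variable. For such methods, we prove that the first rate is optimal and that the conditional problem has complexity $\Theta(\epsilon^{-7/2})$. The lower bound allows randomization, unlimited memory, adaptive reordering and unrestricted access to inner examples during a visit. It uses a dataset large enough that the run ends within one epoch. We also show that deterministic methods have complexity $\Theta(\epsilon^{-4})$. With randomization and two points per visit, $\tilde O(\epsilon^{-3})$ calls suffice, which is optimal up to logarithms among methods that follow the given order.

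## 1 Introduction

Conditional bilevel optimization [1] models tasks such as meta-learning, in which each outer example has an inner problem of its own. Its finite-sum form is

$$
\min_x\ h(x)=\frac1m\sum_{i=1}^m f_i(x,y_i(x))\quad\text{s.t.}\quad y_i(x)=\arg\min_y\ g_i(x,y),\qquad g_i=\frac1n\sum_{j=1}^n g_{ij}. \tag{1}
$$

Standard bilevel optimization is the case in which $g_{ij}$ does not depend on $i$.

Li and Huang [2] analyze both problems under a condition on the example order: any $k$ consecutive examples estimate the full derivatives to accuracy $Ck^{-\alpha/2}$. Independent sampling corresponds to $\alpha=1$, and bounded partial sums to $\alpha=2$. Their algorithms WiOR-BO and WiOR-CBO use $O(\epsilon^{-2-2/\alpha})$ and $\tilde O(\epsilon^{-2-4/\alpha})$ gradients, respectively. For fixed $C$ these bounds are *size-free*: they do not involve $m$, $n$ or the dimension.

At $\alpha=2$, the conditional rate only ties the $\tilde O(\epsilon^{-4})$ that RT-MLMC [1] achieves with independent samples. This leads to the question studied here: *How much is a good example order worth in conditional bilevel optimization?*

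**Table 1. Size-free oracle complexity of finding an $\epsilon$-stationary point when the errors at both levels have bounded partial sums.** The classes of methods are defined in Section 3.

| Methods | B.O. | Cond. B.O. |
|---|---|---|
| WiOR-BO, WiOR-CBO [2] (gradient counts) | $O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-4})$ |
| Deterministic, any access pattern (this work) | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-4})$ |
| **One-point without replacement, any order (this work)** | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-7/2})$ |
| In-order, any number of points per visit (this work) | $\Theta(\epsilon^{-3})$ | $\tilde\Theta(\epsilon^{-3})$ |

The paper makes three **contributions**, all concerning size-free complexity.

1. If the outer and inner orders have exponents $\alpha,\beta\in(1,2]$, one-point without-replacement methods for (1) have complexity
$$\Theta\big(\epsilon^{-4+2(1-1/\alpha)(1-1/\beta)}\big).$$
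The saving in the exponent is a product, so it vanishes as either order approaches the quality of independent sampling.
2. The exponent of WiOR-BO is optimal in all three classes of Table 1. The exponent of WiOR-CBO is optimal among deterministic methods.
3. For $\alpha=\beta$, a randomized two-point method solves conditional problems at the rate of WiOR-BO, up to logarithms.

**Notations.** Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. $\Pi_K$ is the orthogonal projection onto $K$. A *window* $W$ is a sequence of cyclically consecutive indices, which may wrap around several times. Tildes on $O$ and $\Theta$ hide logarithms.

## 2 Related Works

**Bilevel Optimization.** The closest upper bounds are those of [1, 2]. Recent lower bounds treat stochastic first-order oracles [3] and finite sums with random access [4]. These results do not impose a well-balanced order on their instances.

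**Sample-selection.** The window condition comes from Lu, Meng and De Sa [5], and GraB [6] constructs good orders by herding. The shuffling lower bounds of [7, 8] concern the SGD update. Ours allow any update rule.

**Techniques.** Randomly rotated chains are due to Carmon et al. [9], with stochastic versions by Arjevani et al. [10]. Peng, Tang and Jia [11] leave a weak trace of each hidden direction in every example and normalize each block separately. Our chain uses both ideas. The deterministic adversary follows Woodworth and Srebro [12], and Proposition A.7 is in the spirit of matrix–vector query bounds [13]. The new ingredient is a log-determinant bound for strongly correlated noise read in an adaptive order. It is a finite analogue of the Szegő–Kolmogorov prediction formula.

The algorithms use multilevel Monte Carlo [14], which has been applied to (1) in [1] and combined with low-discrepancy points for nested integrals in [15]. The two-point method adds nested variance reduction [16].

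## 3 Without-Replacement Methods for Bilevel Optimization

An oracle call names one function and a point $(x,y)$. A call to $f_i$ returns its value and gradient. A call to $g_{ij}$ returns its value, its gradient, and the matrices $\nabla_{xy}g_{ij}$ and $\nabla_{yy}g_{ij}$. This includes every derivative used in [2]. It does not include $\nabla_{xx}g_{ij}$.

A *without-replacement method* proceeds in visits. A visit selects an outer example $i$ and makes at least one call, using only $f_i,g_{i1},\dots,g_{in}$. Each epoch of $m$ visits selects every example once, and the method may stop during an epoch. We consider three classes.

- A **one-point** method is a without-replacement method that uses a single $x$ in each visit. It may choose the next example adaptively. WiOR-BO and WiOR-CBO are of this kind.
- An **in-order** method visits $1,2,\dots,m,1,2,\dots$ and may use any number of points per visit.
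- A **deterministic** method uses no randomness and may make its calls in any pattern.

The first two classes allow randomization. No class restricts memory, computation, the points $y$ or the inner indices $j$.

### 3.1 Conditional Bilevel Optimization with One Point

Write $h_i(x)=f_i(x,y_i(x))$. Under Assumption 4.1 below, $h_i$ is $\bar L$-smooth for some $\bar L=\bar L(L,\mu)$, and

$$\nabla h_i(x)=\nabla_xf_i-\nabla_{xy}g_i\,[\nabla_{yy}g_i]^{-1}\nabla_yf_i,$$

with the right side evaluated at $(x,y_i(x))$ [17]. The following routine approximates this vector. Here $c_1$ is a large constant depending on $L$ and $\mu$.

> **Algorithm 1: the estimate $G_i(x,\delta)$.**
> 1. Set $\delta'=\delta/c_1$, $R_t=\max\{1,L,L/\mu\}(1-\frac{\mu}{2L})^t$ and $k_t=\lceil(4R_0C/(\mu R_t))^{2/\beta}\rceil$.
> 2. Run gradient descent on $g_i(x,\cdot)$ from $0$ with step $1/L$, while $R_t>\delta'$. At step $t$, replace $g_i$ by its average over the next $k_t$ inner examples. Call the result $\hat y$.
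> 3. Apply the same procedure to $u\mapsto\frac12u^\top\nabla_{yy}g_i(x,\hat y)u-\langle\nabla_yf_i(x,\hat y),u\rangle$, obtaining $\hat u$.
> 4. Return $\nabla_xf_i(x,\hat y)-\hat J\hat u$, where $\hat J$ averages $\nabla_{xy}g_{ij}(x,\hat y)$ over the next $\lceil(C/\delta')^{2/\beta}\rceil$ inner examples.

An accurate solve is needed at only a random fraction of the visits. Suppose that vectors $d_i$ have approximations $d_{i,\ell}$ with error at most $\delta_\ell=2^{-\ell}\delta_0$. On a window $W$ of $k$ visits, define

$$
\hat d=\frac1k\sum_{i\in W}\Big[d_{i,0}+\sum_{\ell=1}^{\ell_*}\frac{I_{i,\ell}}{P_\ell}(d_{i,\ell}-d_{i,\ell-1})\Big]. \tag{2}
$$

The variables $I_{i,\ell}\sim\mathrm{Bernoulli}(P_\ell)$ are independent across visits and levels. A difference is computed only when $I_{i,\ell}=1$.

Both algorithms below start at $x_0=0$, take $E=\lceil8\bar L\Delta/\epsilon^2\rceil$ steps, and return a uniformly random point among $x_0,\dots,x_{E-1}$.

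> **Algorithm 2: one point per visit.**
> 1. Set $k=\lceil(8C/\epsilon)^{2/\alpha}\rceil$, $\Lambda=\sum_{\ell\ge1}2^{-\ell(1-1/\beta)}$, $\delta_0=\frac{\epsilon}{12}\sqrt{k/\Lambda}$ and $P_\ell=2^{-\ell(1+1/\beta)}$. Let $\ell_*$ be the first level with $\delta_{\ell_*}\le\epsilon/8$.
> 2. At step $t$, compute (2) on the next $k$ outer examples with $d_{i,\ell}=G_i(x_t,\delta_\ell)$. Set $x_{t+1}=x_t-\hat d/\bar L$.

### 3.2 Conditional Bilevel Optimization with Two Points

A second point allows (2) to be applied to differences of hypergradients.

> **Algorithm 3: two points per visit, for $\beta=\alpha$.**
> 1. Set $\epsilon'=\epsilon/(24(2+\log_2E))$ and $k=\lceil(C/\epsilon')^{2/\alpha}\rceil$. Let $v_0$ average $G_i(x_0,\epsilon')$ over the first $k$ visits.
> 2. For $t\ge1$, let $q_t$ be the largest power of two dividing $t$. Set $t'=t-q_t$ and $\delta_0=q_t\epsilon$. Let $\ell_*$ be the first level with $\delta_{\ell_*}\le\epsilon'$, and set $P_\ell=\min\{1,\ell_*\delta_\ell^2/(k\epsilon'^2)\}$.
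> 3. Compute (2) on the next $k$ outer examples with $d_{i,0}=0$ and $d_{i,\ell}=G_i(x_t,\delta_\ell/2)-G_i(x_{t'},\delta_\ell/2)$. An otherwise empty visit makes one dummy call. Set $v_t=v_{t'}+\hat d$.
> 4. For every $t\ge0$, set $x_{t+1}=x_t-\frac{\epsilon}{2\bar L}\frac{v_t}{\|v_t\|}$, with $0/0=0$.

## 4 Theoretical Analysis

**Assumption 4.1.** All $f_i$ and $g_{ij}$ have $L$-Lipschitz gradients, and $\|\nabla_yf_i\|\le L$. Each $g_{ij}$ is $C^2$ and $\mu$-strongly convex in $y$, with $L$-Lipschitz $\nabla_{xy}g_{ij}$ and $\nabla_{yy}g_{ij}$.

**Assumption 4.2.** We have $h(0)-\inf h\le\Delta$, and $\|y_i(x)\|\le L$ for all $i$ and $x$.

**Assumption 4.3.** Put $f=\frac1m\sum_if_i$. At every point and for every outer window $W$,

$$\Big\|\sum_{i\in W}(\nabla f_i-\nabla f)\Big\|,\ \ \Big\|\sum_{i\in W}(\nabla h_i-\nabla h)\Big\|\ \le\ C|W|^{1-\alpha/2}.$$

At every point, for every $i$ and every inner window $W$,

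$$\Big\|\sum_{j\in W}(\nabla g_{ij}-\nabla g_i)\Big\|,\ \ \Big\|\sum_{j\in W}(\nabla^2g_{ij}-\nabla^2g_i)\Big\|\ \le\ C|W|^{1-\beta/2}.$$

For $\beta=\alpha$ these are the assumptions of [2], with the window condition required at all points. Windows of length one give their bounded-error assumptions with $A=C$. The bound on $y_i(x)$ corresponds to their bound on the initial inner error.

Fix $\alpha,\beta\in(1,2]$, $C,\Delta>0$, $0<\mu\le1/2$ and $L\ge L_0$, where $L_0$ is an absolute constant. A method *solves* the problem if its output satisfies $\mathbb E\|\nabla h(\hat x)\|\le\epsilon$ on every instance obeying Assumptions 4.1–4.3, of any size and dimension. The *complexity* of a class is the least worst-case expected number of calls of such a method in the class.

All statements hold for $\epsilon$ below a threshold depending on the fixed parameters. Hidden constants depend only on $L,\mu,\alpha,\beta$. Write

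$$\mathcal N(\gamma)=\frac{\Delta}{\epsilon^2}\Big(\frac C\epsilon\Big)^{\gamma}.$$

**Bilevel Optimization.** The first result matches the rate in Theorem 4.6 of [2].

**Theorem 4.4.** *Let $\beta=\alpha$. For standard bilevel problems under Assumptions 4.1–4.3, the one-point, in-order and deterministic classes each have complexity $\Theta(\mathcal N(2/\alpha))$.*

**Conditional Bilevel Optimization.** For conditional problems the three classes separate.

**Theorem 4.5 (main result).** *Under Assumptions 4.1–4.3, one-point without-replacement methods for (1) have complexity*

$$\Theta(\mathcal N(\gamma_*)),\qquad \gamma_*=\frac2\alpha+\frac2\beta-\frac2{\alpha\beta}.$$

*Algorithm 2 attains this bound while following the given orders at both levels.*

At $\alpha=\beta=2$ the bound is $\Theta(\Delta C^{3/2}\epsilon^{-7/2})$.

**Theorem 4.6.** *Consider (1) under Assumptions 4.1–4.3.*

*(a) Deterministic methods have complexity $\Theta(\mathcal N(2/\alpha+2/\beta))$.*

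*(b) If $\beta=\alpha$, in-order methods have complexity $\tilde\Theta(\mathcal N(2/\alpha))$. Algorithm 3 attains this with two points per visit.*

Part (a) matches the exponent in Theorem 4.8 of [2]. Part (b) shows that the one-point restriction in Theorem 4.5 cannot be dropped.

**Dataset size.** The one-point lower bounds use a number $m$ of outer examples comparable to the bound itself. Some growth with $1/\epsilon$ is necessary, since full-batch descent costs $\tilde O(mn\epsilon^{-2})$. The theorems do not determine the best rate for each fixed pair $(m,n)$.

## 5 The Hard Instances

### 5.1 A Chain with a Shared Register

For $v\in\mathbb R^D$, let $\tau(v)=(1+\|v\|^2)^{-1/2}$ and $\rho(v)=\tau(v)v$. Then $\|\rho(v)\|<1$, $\nabla(1/\tau)=\rho$, and

$$\nabla_v\langle\theta,\rho(v)\rangle=\tau(v)\big(\theta-\langle\theta,\rho(v)\rangle\rho(v)\big). \tag{3}$$

Fix orthonormal vectors $\theta_1,\dots,\theta_T\in\mathbb R^D$. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,\frac14]$ and $\psi=1$ on $[\frac12,\infty)$. A point $X=(z,X_1,\dots,X_T)$ consists of a *register* $z$ and $T$ *slots*, each in $\mathbb R^D$. Define

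$$w_p=\langle\theta_p,\rho(z)\rangle,\qquad s_p=\langle\theta_p,\rho(X_p)\rangle,\qquad \phi_p=\tfrac\pi2\psi(s_p),$$

$$a_p=\cos\phi_p\prod_{q<p}\sin\phi_q,\qquad b_p=\psi(w_p)(1+s_p).$$

For a large absolute constant $M$, set

$$F_0=\frac12\sum_{v\in(z,X_1,\dots,X_T)}\frac1{\tau(v)}-M\sum_p\big(s_p-\tfrac18\big)_+^2-\langle a,b\rangle,\qquad H=\langle a,w\rangle,\qquad F=F_0-H.$$

The vector $a$ selects the first unfilled slot $p$, and $H$ then exposes $\theta_p$ in the register gradient. Every new direction first appears in this one block, so noise in the register can mask all of them.

Throughout, we use

$$\lambda=64\epsilon,\qquad T=\lfloor\Delta/(2M\lambda^2)\rfloor,\qquad X=x/\lambda.$$

### 5.2 Balanced Noise

Let $c_0$ be a small absolute constant, and let $k$ be the largest power of two with $\lambda k^{\alpha/2}\le c_0C$. Take $n=\lfloor k^{(\alpha-1)/\beta}\rfloor$ for the conditional problem and $n=1$ for the standard problem. Put $B=\lfloor Tkn/300\rfloor$, and let $m$ be the least power of two with $m\ge\max\{B,8k\}$.

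The Haar basis of $\mathbb R^m$ consists of the constant unit vector and, for each $\ell\in\{2,4,\dots,m\}$, a family of $m/\ell$ zero-sum vectors. These have entries $\pm\ell^{-1/2}$ on disjoint intervals of length $\ell$. Let $\Gamma$ have eigenvalue $\min\{1,k^2/\ell^2\}$ on the length-$\ell$ vectors and $k^2/m^2$ on the constant vector. With $J=\mathbf 1\mathbf 1^\top/n$, define

$$\Sigma=I_m\otimes(I_n-J)+\Gamma\otimes J,\qquad\text{so that}\quad 0\prec\Sigma\preceq I.$$

Let $N=T+mn$. In $\mathbb R^N$, choose orthonormal vectors $e_1,\dots,e_T$. In their orthogonal complement, choose vectors $\nu_\zeta$, indexed by $\zeta=(i,j)$, with Gram matrix $\Sigma$. Draw a uniformly random $D\times N$ matrix $U$ with orthonormal columns, and set

$$\theta_p=Ue_p,\qquad \xi_\zeta=\lambda\sqrt{kn}\,U\nu_\zeta,\qquad r_\zeta(x)=\lambda^2H(X)+\langle\xi_\zeta,\rho(\lambda z)\rangle.$$

### 5.3 The Bilevel Problems

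Let $\sigma$ be smooth and compactly supported, with $\sigma(y)=y$ on $[-1,1]$. The inner variable is a scalar. The conditional instance is

$$f_i(x,y)=\lambda^2F_0(X)-y,\qquad g_{ij}(x,y)=\tfrac12y^2-\sigma(y)\,r_{ij}(x). \tag{4}$$

The standard instance is

$$f_i(x,y)=\lambda^2F_0(X)-r_{i1}(x),\qquad g_{i1}(x,y)=\tfrac12y^2. \tag{5}$$

Balanced noise is partly predictable. A method can read most of a window and save the remaining, nearly noiseless, examples for later. Lemma A.6 shows that such strategies gain at most a constant factor.

## 6 Conclusion

For size-free guarantees under well-balanced orders, the exponent of WiOR-BO is optimal among one-point without-replacement methods. The conditional exponent improves from $4$ to exactly $7/2$ in that class, and any improvement on $4$ requires randomization. A second point per visit lowers it to $3$, up to logarithms. The optimal one-point rate over many epochs of a smaller dataset is not settled here.

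## Appendix A Proof for Theorems

### A.1 Proof for the Upper Bounds

**Lemma A.1.** *For every $\delta>0$, Algorithm 1 satisfies $\|G_i(x,\delta)-\nabla h_i(x)\|\le\delta$ and uses $O((C/\delta)^{2/\beta}+\log(2+1/\delta))$ calls.*

*Proof.* In both descent procedures the minimizer has norm at most $R_0$, and an exact step contracts the distance to it by $1-\mu/L$. Suppose the distance at step $t$ is at most $R_t$. The iterate then has norm at most $2R_0$, so the gradient error is at most $2R_0Ck_t^{-\beta/2}\le\mu R_t/2$. The next distance is therefore at most $R_{t+1}$.

Thus $\hat y$ and $\hat u$ are within $\delta'$ of their targets. The map $y\mapsto[\nabla_{yy}g_i]^{-1}\nabla_yf_i$ is $(L/\mu+L^2/\mu^2)$-Lipschitz, and $\hat J$ has error at most $\delta'$. The total error is $O(\delta')$, which is at most $\delta$ for large $c_1$. Summing the geometrically growing $k_t$, including rounding, gives the cost. ∎

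The mean of (2) is within $\delta_{\ell_*}$ of the window average of the $d_i$. Since $\|d_{i,\ell}-d_{i,\ell-1}\|\le3\delta_\ell$, independence gives

$$\mathbb E\|\hat d-\mathbb E\hat d\|^2\le\frac9k\sum_{\ell\ge1:\,P_\ell<1}\frac{\delta_\ell^2}{P_\ell}. \tag{6}$$

We apply these facts conditionally on the past.

**Theorem 4.5.** The bias of $\hat d$ is at most $\epsilon/8+\epsilon/8$. By (6), its variance is at most $9\delta_0^2\Lambda/k=\epsilon^2/16$. Smoothness gives

$$h(x_{t+1})\le h(x_t)-\frac{\|\nabla h(x_t)\|^2}{2\bar L}+\frac{\|\hat d-\nabla h(x_t)\|^2}{2\bar L}.$$

Summing yields $\mathbb E\|\nabla h(\hat x)\|^2\le2\bar L\Delta/E+\epsilon^2/8\le\epsilon^2$.

Because $\alpha>1$, we have $\delta_0\to0$ as $\epsilon\to0$, so the logarithm in Lemma A.1 is dominated. The expected cost of a visit is

$$O\Big(\sum_{\ell\ge0}P_\ell(C/\delta_\ell)^{2/\beta}\Big)=O\big((1+\Lambda)(C/\delta_0)^{2/\beta}\big)=O(k^{(\alpha-1)/\beta}).$$

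There are $Ek$ visits, for a total of $O(\mathcal N(\gamma_*))$.

**Theorem 4.6(a).** Replace $\hat d$ by the window average of $G_i(x_t,\epsilon/8)$. The same descent argument applies, and each step costs $O((C/\epsilon)^{2/\alpha+2/\beta})$.

**Theorem 4.4.** All outer examples share one inner problem. At each step, run Algorithm 1 once with $\delta=\epsilon/8$, replacing $f_i$ by its average over the next $k$ outer examples. Each $f_i$ is needed only at $(x_t,\hat y)$, and the inner calls can be made in the first and last visits of the window. This method lies in all three classes, has gradient error at most $\epsilon/4$, and costs $O(k)$ per step.

**Theorem 4.6(b).** The vectors $d_i=\nabla h_i(x_t)-\nabla h_i(x_{t'})$ have norm at most $\delta_0$, so $d_{i,0}=0$ is a valid approximation. As an estimate of $\nabla h(x_t)-\nabla h(x_{t'})$, the vector $\hat d$ has bias at most $3\epsilon'$ and variance at most $9\epsilon'^2$.

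The recursion $t\mapsto t'$ reaches $0$ within $1+\log_2E$ steps. Hence $\mathbb E\|v_t-\nabla h(x_t)\|\le6\epsilon'(2+\log_2E)=\epsilon/4$. With $\eta=\epsilon/(2\bar L)$, smoothness gives

$$h(x_{t+1})\le h(x_t)-\eta\|\nabla h(x_t)\|+2\eta\|v_t-\nabla h(x_t)\|+\bar L\eta^2/2.$$

Summing yields $\mathbb E\|\nabla h(\hat x)\|\le\epsilon$.

Since $0\le2-2/\alpha\le1$,

$$kP_\ell(C/\delta_\ell)^{2/\alpha}\le\ell_*k(\delta_\ell/\epsilon')^{2-2/\alpha}=\tilde O(kq_t).$$

Step $t\ge1$ therefore costs $\tilde O(kq_t)$ in expectation, and $\sum_{1\le t<E}q_t=O(E\log E)$. Computing $v_0$ costs $\tilde O((C/\epsilon)^{4/\alpha})$, which is of lower order because $\alpha>1$. ∎

### A.2 Properties of the Chain

Call a $C^2$ map *tame* if its first and second derivatives are bounded by absolute constants, independent of $D$ and $T$.

**Lemma A.2.** *$F_0$ has an $O(1)$-Lipschitz gradient, and $F(0)-\inf F\le MT+9$. For any weights $\omega_p\in[0,2]$, the function $\sum_p\omega_pa_pw_p$ is tame and bounded by $2$ in absolute value.*

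*Proof.* Regard $a$ as a function of $\phi$. For complex $u$, we have $|\cos u|^2+|\sin u|^2=\cosh(2\operatorname{Im}u)$. Backward induction on the coordinates gives, for a real unit vector $v$ and complex $t$,

$$\|a(\phi+tv)\|^2\le\prod_p\cosh(2v_p\operatorname{Im}t)\le e^{2|t|^2}.$$

So $\|a\|\le1$ at real points. Cauchy's estimate and polarization show that $\phi\mapsto a$ is tame.

The map $\rho$ is tame by (3) and $\nabla\tau=-\tau^2\rho$. Tameness is preserved by composition, by applying uniformly tame maps to disjoint blocks, and by inner products of bounded maps. Hence $w,s,a,b$ are tame functions of $X$. Moreover $\|w\|\le1$, and $\|b\|\le8$ because $\psi(t)\le4|t|$. Thus $\langle a,b\rangle$ and the weighted sums are tame and bounded as claimed.

The remaining terms of $F_0$ act on separate blocks and have $O(1)$-Lipschitz gradients. Finally, $F(0)=(T+1)/2$ and $F\ge(T+1)/2-MT-9$. ∎

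**Lemma A.3.** *If $s_T\le1/4$, then $\|\nabla F(X)\|\ge1/8$.*

*Proof.* First consider one block $v$, a unit vector $\theta$ and a number $\kappa\ge1$. Write $\tau=\tau(v)$, $\rho=\rho(v)$ and $s=\langle\theta,\rho\rangle$. We claim that

$$s\le\tfrac12\quad\Longrightarrow\quad G:=\tfrac12\rho-\kappa\tau(\theta-s\rho)\ \text{ has norm at least }\tfrac18. \tag{7}$$

We have $\langle G,\theta\rangle=s/2-\kappa\tau(1-s^2)$. This is at most $-1/8$ if $s<-1/2$, or if $|s|\le1/2$ and $\tau\ge1/2$. In the remaining case, $\|\rho\|^2=1-\tau^2$ gives

$$2\|G\|\ge(1-s^2)\langle G,\rho\rangle-\tau^2s\langle G,\theta\rangle=\tfrac12(1-s^2-\tau^2)\ge\tfrac14.$$

This proves (7).

The gradient of $F$ in slot $p$ has the form (7), with $\theta=\theta_p$ and

$$\kappa=2M(s_p-\tfrac18)_++\langle\partial_{s_p}a,w+b\rangle+a_p\psi(w_p).$$

If some $s_p$ lies in $(\frac14,\frac12)$, then $\kappa\ge M/4-9\|\partial_{s_p}a\|\ge1$ for large $M$, and (7) applies.

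Otherwise, all $\psi'(s_q)$ vanish, and so do all $\partial_{s_q}a$. Let $p$ be the first index with $s_p\le1/4$. Then $a_p=1$ and the other entries of $a$ are zero. If $w_p\le1/2$, apply (7) to the register, where $\kappa=1+\psi'(w_p)(1+s_p)$. If $w_p>1/2$, apply it to slot $p$, where $\kappa\ge\psi(w_p)=1$. ∎

**Lemma A.4.** *Suppose $w_q,s_q<1/8$ for all $q\ge p$. Near $X$, we have $a_q=0$ for $q>p$, and $F_0$ and $a$ are given by formulas involving only $\theta_1,\dots,\theta_{p-1}$.*

*Proof.* Near $X$, the quantities $\phi_q$, $b_q$ and $(s_q-\frac18)_+$ vanish for every $q\ge p$. ∎

### A.3 Proof for the One-Point Lower Bounds

**Lemma A.5.** *For every $U$, instances (4) and (5) satisfy Assumptions 4.1–4.3, and $\|\nabla h(x)\|\ge4\epsilon$ whenever $s_T\le1/4$. Moreover, for every $\zeta$,*

$$-(\log\Sigma)_{\zeta\zeta}\le\frac4{kn}. \tag{8}$$

*Proof.* *Regularity.* Since $kn=O((C/\epsilon)^{\gamma_*})$ and $\gamma_*<2$, we have $\|\xi_\zeta\|\le\lambda\sqrt{kn}\to0$ as $\epsilon\to0$. So $r_\zeta$ and $\nabla r_\zeta$ tend to zero uniformly, while $\nabla^2r_\zeta=O(1)$. Assumption 4.1 follows. In (4), strong convexity and $|r_\zeta|<1$ give $y_i(x)=\frac1n\sum_jr_{ij}(x)$.

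Let $\bar\xi_i=\frac1n\sum_j\xi_{ij}$ and $\bar\xi=\frac1m\sum_i\bar\xi_i$. In both instances,

$$h_i(x)=\lambda^2F(X)-\langle\bar\xi_i,\rho(\lambda z)\rangle.$$

The vectors $\bar\xi_i$ have Gram matrix $\lambda^2k\Gamma$. Therefore $\|\bar\xi\|=\lambda(k/m)^{3/2}\le\lambda/16$. The initial gap is at most $\lambda^2(MT+9)+\lambda/16\le\Delta$. When $s_T\le1/4$, Lemma A.3 gives $\|\nabla h\|\ge\lambda/8-\lambda/16=4\epsilon$.

*Windows.* Complete cycles contribute zero to a centered sum, so we may discard them. The indicator of a cyclic interval has nonzero inner product with at most two Haar vectors of each length $\ell$. Each such inner product has square at most $\ell/4$. Its centered version $v$ therefore satisfies

$$v^\top\Gamma v\le\sum_\ell\frac\ell2\min\{1,k^2/\ell^2\}\le2k.$$

Also $v^\top\Gamma v\le|W|$. Consequently,

$$\Big\|\sum_{i\in W}(\bar\xi_i-\bar\xi)\Big\|\le\lambda\sqrt{2k\min\{|W|,k\}}\le\sqrt2\,\lambda k^{\alpha/2}|W|^{1-\alpha/2}.$$

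For an inner window, $\Sigma\preceq I$ gives

$$\Big\|\sum_{j\in W}(\xi_{ij}-\bar\xi_i)\Big\|\le\lambda\sqrt{kn\min\{|W|,n\}}\le\lambda k^{1/2}n^{\beta/2}|W|^{1-\beta/2}\le\lambda k^{\alpha/2}|W|^{1-\beta/2}.$$

Every sum in Assumption 4.3 is the image of one of these two sums under a linear map of norm $O(1)$. The assumption holds for small $c_0$.

*The logarithm.* We have $\log\Sigma=(\log\Gamma)\otimes J$, and

$$-(\log\Gamma)_{ii}=\sum_{\ell>k}\frac2\ell\log\frac\ell k+\frac2m\log\frac mk\le\frac{4\log2+2/e}{k}\le\frac4k,$$

where $\ell$ ranges over powers of two up to $m$. This proves (8). ∎

**A simulator.** Fix a one-point method and its random seed. We simulate its first $B$ calls, accessing $U$ only through two kinds of request:

- A *forward* request $v\in\mathbb R^N$ returns $Uv$.
- A *backward* request $v\in\mathbb R^D$, with $\|v\|\le1$, returns $U^\top v$.

Let $K$ be the span of the forward requests made so far. Call the run *good* if every backward answer is within $1/32$ of the current $K$. The simulator halts if this fails. It makes at most $(B+1)(T+3)$ requests. By Proposition A.7, the run is good with probability at least $3/4$ for a sufficiently large $D$ that does not depend on the method.

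The simulator keeps a stage number $p$, initially $1$, and halts if $p>T$. It maintains

$$e_1,\dots,e_{p-1}\in K,\qquad\|\Pi_Ke_p\|\le\tfrac1{16},\qquad e_q\perp K\ \ (q>p). \tag{9}$$

In particular, it knows $\theta_1,\dots,\theta_{p-1}$.

At a call with point $x$, it makes the backward request $\rho(v)$ for each block $v$ of $X$. This reveals every $w_q$, $s_q$ and $\langle\xi_\zeta,\rho(\lambda z)\rangle$. In a good run, (9) implies

$$|w_q|,|s_q|\le\tfrac1{16}+\tfrac1{32}<\tfrac18\qquad(q\ge p). \tag{10}$$

By Lemma A.4 and (3), the simulator can compute $F_0$, $\nabla F_0$ and $r_\zeta(x)$. It can also compute $\nabla r_\zeta(x)$, apart from the register term

$$\lambda a_p\tau(z)\theta_p+\tau(\lambda z)\xi_\zeta=\lambda\tau(\lambda z)\,U\big(\sqrt{kn}\,\nu_\zeta+c_\zeta e_p\big),\qquad c_\zeta=\frac{a_p\tau(z)}{\tau(\lambda z)}.$$

Here $c_\zeta\in[0,1]$, because $\lambda\le1$.

At the first call involving $r_\zeta$, the simulator makes the forward request $\sqrt{kn}\,\nu_\zeta+c_\zeta e_p$. Since $B\le m$, all simulated calls lie in the first epoch. Any later call involving $r_\zeta$ thus uses the same $x$ and needs no further forward request. These quantities determine the exact oracle answers in (4) and (5), for every $y$.

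If a forward request makes $\|\Pi_Ke_p\|>1/16$, the simulator requests $e_p$ and increases $p$. This *completes* the stage and restores (9).

**Lemma A.6.** *At most $260B/(kn)$ stages are completed.*

*Proof.* Let $S_p$ be the set of indices $\zeta$ first used in a completed stage $p$. For $\zeta\in S_p$, let $\tilde\nu_\zeta$ be the component of $\nu_\zeta$ orthogonal to all noise vectors from earlier stages. Let $\Sigma_p$ be the Gram matrix of these components. It is a Schur complement in a principal submatrix of $\Sigma$, so $0\prec\Sigma_p\preceq I$.

Just before $e_p$ is requested, $K$ is the orthogonal sum of two spaces. The first is spanned by $e_1,\dots,e_{p-1}$ and the earlier noise vectors, and is orthogonal to $e_p$. The second is

$$\operatorname{span}\{\sqrt{kn}\,\tilde\nu_\zeta+c_\zeta e_p:\zeta\in S_p\}.$$

The second space therefore contains a unit vector whose inner product with $e_p$ exceeds $1/16$. Its coefficient vector $u$ satisfies

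$$kn\,u^\top\Sigma_pu\le1,\qquad \|u\|^2|S_p|\ge\Big(\sum_\zeta u_\zeta c_\zeta\Big)^2\ge\frac1{256}.$$

Hence the least eigenvalue $\chi_p$ of $\Sigma_p$ is at most $256|S_p|/(kn)$. The other eigenvalues are at most one, so $\det\Sigma_p\le\chi_p$. It follows that

$$1\le\chi_p-\log\chi_p\le\frac{256|S_p|}{kn}-\log\det\Sigma_p. \tag{11}$$

Let $S$ be the union of the sets $S_p$, so that $|S|\le B$. The Schur complement formula gives $\prod_p\det\Sigma_p=\det\Sigma_{SS}$. Take an orthonormal eigenbasis $\{v\}$ of $\Sigma_{SS}$ and extend its vectors by zeros. Jensen's inequality and (8) give

$$\log\det\Sigma_{SS}=\sum_v\log(v^\top\Sigma v)\ge\sum_vv^\top(\log\Sigma)v=\sum_{\zeta\in S}(\log\Sigma)_{\zeta\zeta}\ge-\frac{4B}{kn}.$$

Summing (11) proves the lemma. The argument applies to each run separately, so it covers adaptively chosen sets $S_p$. ∎

**Proof of the one-point lower bounds in Theorems 4.4 and 4.5.** We have $260B/(kn)<T$, so $p\le T$ throughout. If the method stops within $B$ calls, the simulator also makes backward requests for the blocks of its output. In a good run, (10) gives $s_T<1/8$, and hence $\|\nabla h(\hat x)\|\ge4\epsilon$.

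Suppose the method makes at most $B/4$ calls in expectation on every instance. Over $U$ and the seed, it stops within $B$ calls with probability at least $3/4$. It does so in a good run with probability at least $1/2$. For some fixed $U$, therefore, $\mathbb E\|\nabla h(\hat x)\|\ge2\epsilon$, and the method fails.

The complexity is thus $\Omega(Tkn)$. This is $\Omega(\mathcal N(\gamma_*))$ for (4) and $\Omega(\mathcal N(2/\alpha))$ for (5). ∎

### A.4 Proof for the Deterministic and In-Order Lower Bounds

Now let $m$ and $n$ be the largest even integers with $\lambda m^{\alpha/2}\le c_0C$ and $\lambda n^{\beta/2}\le c_0C$. For the standard problem, take $n=1$ instead. Choose weights $\omega_{p,\zeta}\in\{0,2\}$ that average to one over $\zeta$ for each $p$. Put $H_\zeta=\sum_p\omega_{p,\zeta}a_pw_p$.

The conditional instance is

$$f_i=\lambda^2F_0(X)-y,\qquad g_\zeta=\tfrac12y^2-\lambda^3\sigma(y/\lambda)H_\zeta(X).$$

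The standard instance is $f_i=\lambda^2(F_0-H_{i1})(X)$ and $g_{i1}=y^2/2$.

By Lemma A.2, the second term of $g_\zeta$ has first and second derivatives of size $O(\lambda)$. Its third derivatives involving $y$ are $O(1)$. The inner solution is $\frac{\lambda^2}n\sum_jH_{ij}(X)$, which lies in $(-\lambda,\lambda)$. In both instances $h=\lambda^2F(X)$, and Assumptions 4.1 and 4.2 hold.

Each summand in Assumption 4.3 has norm $O(\lambda)$. An outer window sum is therefore at most

$$O(\lambda)\min\{|W|,m\}\le O(\lambda)\,m^{\alpha/2}|W|^{1-\alpha/2}.$$

The same holds for inner windows with $n$ and $\beta$. So Assumption 4.3 holds for small $c_0$.

**Deterministic methods.** Suppose the method always stops within $Tmn/2$ calls, and pad its run to $T$ rounds of $mn/2$ calls. In round $p$, answer as if $\omega_{p,\zeta}=0$ and $w_q=s_q=0$ for all $q\ge p$. By Lemma A.4, these answers depend only on directions and weights chosen in earlier rounds.

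After the round, set $\omega_{p,\zeta}=2$ on $mn/2$ indices not used in it, and set the other weights to zero. Choose $\theta_p$ orthogonal to the earlier directions and to every block queried so far. Choose $\theta_T$ orthogonal to the blocks of the output as well. These choices are possible for large $D$.

All answers agree with the final instance. The output has $s_T=0$, so its gradient norm is at least $\lambda/8>\epsilon$. This gives the deterministic lower bounds in Theorems 4.4 and 4.6(a).

**In-order methods.** Use the standard instance with $\theta_p=Ue_p$. For odd $p$, set $\omega_{p,i}=2$ on the first half of the examples. For even $p$, use the second half.

Simulate as before, now with $K=\operatorname{span}(e_1,\dots,e_{p-1})$. In a good run, (10) holds. A call with $\omega_{p,i}=0$ can then be answered without $\theta_p$. At a call to $f_i$ with $\omega_{p,i}=2$, the simulator requests $e_p$, answers, and increases $p$.

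At most one stage is completed in each half-epoch, and each full half-epoch costs at least $m/2$ calls. So $p\le T$ during the first $(T-1)m/2$ calls. The probability argument of Appendix A.3 gives $\Omega(Tm)=\Omega(\mathcal N(2/\alpha))$. A standard problem is also a conditional problem, so this completes Theorems 4.4 and 4.6(b). ∎

### A.5 An Auxiliary Proposition

**Proposition A.7.** *Let $U$ be a uniformly random $D\times N$ matrix with orthonormal columns. Suppose a deterministic procedure makes at most $Q$ adaptive forward or backward requests, and $D\ge Q+4096QN$. With probability at least $3/4$, every backward answer is within $1/32$ of the span of the preceding forward requests.*

*Proof.* Let $V\subseteq\mathbb R^D$ be the span of the backward requests and forward answers so far. Then $\dim V\le Q$ and $UK\subseteq V$.

Given the transcript, the law of $U$ is invariant under orthogonal maps of $\mathbb R^D$ that fix $V$ pointwise. This follows by induction. A backward answer $U^\top v$ is unchanged by maps that fix $v$. Conditioning on a forward answer $Uv$ preserves invariance under the stabilizer of that answer.

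Consequently, $\mathbb E[\|U^\top e\|^2\mid\text{transcript}]$ is the same for all unit vectors $e\perp V$. Summing over an orthonormal basis of $V^\perp$ shows that it is at most $N/(D-Q)$.

Consider the potential

$$\Phi=\|(I-\Pi_K)U^\top\Pi_V\|_F^2=\|U^\top\Pi_V\|_F^2-\dim K,$$

where the equality uses $UK\subseteq V$. It starts at zero.

A forward request in $K$ changes nothing. A forward request outside $K$ increases $\dim K$ by one and $\|U^\top\Pi_V\|_F^2$ by at most one, so it does not increase $\Phi$. A backward request adds at most one unit vector $e\perp V$, determined by the transcript, and increases $\Phi$ by $\|U^\top e\|^2$.

The total increase has expectation at most $QN/(D-Q)\le1/4096$. By Markov's inequality, $\Phi\le1/1024$ throughout with probability at least $3/4$. Immediately after a backward request $v$, we have $v\in V$ and $\|v\|\le1$. On this event, $\operatorname{dist}(U^\top v,K)\le\sqrt\Phi\le1/32$. ∎
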